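# The $\ell_p$ Proximity Operator Attains the Interior-Point Rate: Tight Deterministic Bounds for $1<p<\infty$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $h+g$ over $\mathbb R^d$. Here $h$ is a known sum of convex 1-Lipschitz functions of single coordinates, $g$ is convex and is accessed only through a proximity operator with a linear term, and a minimizer lies in the unit cube. We count the calls made by deterministic methods in exact arithmetic. If proximity is measured in an inner-product norm, accuracy $d^{-6}$ takes $\Omega(d)$ calls. If it is measured in the $\ell_p$-norm, for any fixed $p\in(1,\infty)\setminus\{2\}$, accuracy $\epsilon$ takes $\Theta(\sqrt d\log(1/\epsilon))$ calls for large $d$ and $e^{-\sqrt d}\le\epsilon\le1/d$. The lower bound is our main result. It holds for basis pursuit, even if every call may minimize a new positive definite quadratic or weighted $\ell_p$ objective over the constraints. In this range, the classical iteration bound of interior-point methods is therefore optimal among all deterministic methods that access the constraints only through such subproblems.

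## 1 Introduction

Many estimators in sparse learning solve a composite problem of the form

$$F^\star=\min_{x\in\mathbb R^d}\Big\{F(x):=h(x)+g(x)\Big\},\qquad h(x)=\sum_{i=1}^d h_i(x_i),\tag{1}$$

where $h$ is a separable penalty and the convex function $g$ carries the data or the constraints. The standard example is basis pursuit, in which $h=\|\cdot\|_1$ and $g$ is the indicator of an affine subspace.

Splitting methods usually reach $g$ through its Euclidean proximity operator. El Halabi, Hsieh, Vu, Nguyen and Cevher [6] argued for the more general operator

$$\operatorname{prox}_g(u,z,L)\in\arg\min_{x\in\mathbb R^d}\ z^Tx+\frac L2\|x-u\|^2+g(x),\tag{2}$$

in an arbitrary norm. Their case rests on better constants in the rates of proximal gradient methods and on cheaper subproblems. It leaves a more basic question open: does the norm change the number of evaluations of (2) that a problem requires?

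We answer this question for high-accuracy solutions of (1). In an inner-product norm, $z$ can be absorbed into $u$, so every call uses the same metric. In the $\ell_p$-norm, $u$ and $z$ are independent controls. A distant center $u$ selects the curvature, and $z$ cancels the resulting slope. This turns (2) into a Newton-type step. The harder task is to show that no deterministic use of such steps beats path following. In the model of Section 1.1, we prove the following.

- In every inner-product norm, deterministic methods need more than $(d-1)/5$ calls to reach accuracy $d^{-6}$, for $d\ge17$ (*cf.*, Sect. 2).
- In the $\ell_p$-norm, for fixed $p\in(1,\infty)\setminus\{2\}$, $O(\sqrt d\log(2d/\epsilon))$ calls suffice (*cf.*, Sect. 3).
- For large $d$ and $\epsilon\le1/d$, deterministic methods need $\Omega(\min\{d,\sqrt d\log(1/\epsilon)\})$ calls on basis pursuit, for every fixed $p\in(1,\infty)$. The bound also holds when each call may use an arbitrary full-matrix metric. To our knowledge, it is the first black-box lower bound that matches the iteration count of interior-point methods (*cf.*, Sect. 4).

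All proofs are in the Appendix.

### 1.1 Preliminaries and notation

An instance of (1) is *admissible* if each $h_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, $g$ is proper, closed and convex, and $F$ has a minimizer $x^\star$ with $\|x^\star\|_\infty\le1$. A *basis pursuit instance* has $h=\|\cdot\|_1$, $g$ the indicator of an affine subspace, and $F^\star\le1$. Such instances are admissible.

A method knows $h$ and the accuracy $\epsilon\in(0,1)$. It learns about $g$ only from adaptively chosen oracle calls, and it must output $x$ with $F(x)-F^\star\le\epsilon$. Arithmetic is exact, and only calls are counted. Let $N_p(d,\epsilon)$ be the least number of calls to (2), in the $\ell_p$-norm, with which a deterministic method solves all admissible instances.

A *kernel* is a differentiable, strictly convex function $\varphi:\mathbb R^m\to\mathbb R$ with superlinear growth. Its conjugate $\varphi^*$ is again a kernel, and $\nabla\varphi^*=(\nabla\varphi)^{-1}$ [15, Theorem 26.6]. Its Bregman divergence is

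$$D_\varphi(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle .$$

A *call with kernel* $\varphi$ returns $\arg\min(\varphi+g)$. For $\ell_p$-norms with $1<p<\infty$ and for inner-product norms, (2) is such a call. The standard basis vectors are $e_i$, and $\mathbb 1_I$ is the indicator vector of a set $I$.

## 2 Euclidean proximity operators: Warm-up

Both of our lower bounds come from a linear feasibility problem. Consider a deterministic method that probes an unknown linear subspace $E\subseteq\mathbb R^m$ by minimizing kernels over it.

**Definition 1.** *Let $M_1,M_2\ge1$. Two subspaces $E_0,E_1$ form an $(M_1,M_2)$-confusing pair for the method if it receives the same answers on both, and there exist $\hat x\in E_1$ and $\hat y\in E_0^\perp$ with*

$$\hat x\ge0,\quad\hat y\ge0,\quad\hat x_1=\hat y_1=1,\quad\|\hat x\|_1\le M_1,\quad\|\hat y\|_\infty\le M_2 .$$

Thus the system $\{x\in E,\ x\ge0,\ x_1=1\}$ has a bounded solution for $E_1$, and a bounded certificate of infeasibility for $E_0$. To pass to basis pursuit, set

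$$m=d-1,\qquad c=\mathbb 1+e_1/M_2,\qquad T(x)=(1-c^Tx,\ x)\in\mathbb R^d .$$

A method run on the affine subspace $T(E)$ with kernel $\varphi$ probes $E$ with kernel $\varphi\circ T$.

**Lemma 1.** *If the induced method has an $(M_1,M_2)$-confusing pair, then the original method has error at least $1/(2M_1M_2)$ on some basis pursuit instance. Any estimate of $F^\star$ that it outputs is wrong by at least half this amount on some such instance.*

**Theorem 1.** *Let $d\ge17$ and $\epsilon\le d^{-6}$, and let the norm in (2) be induced by any fixed inner product. Every deterministic method that solves all basis pursuit instances makes more than $(d-1)/5$ calls on one of them.*

The proof uses a resisting oracle in the sense of [10]. Its order cannot be improved on these instances, since $d+1$ projections determine an affine subspace.

## 3 The $\ell_p$ proximity operator as a variable metric

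In this section $p\in(1,\infty)\setminus\{2\}$ and $\chi=\max\{p-1,1/(p-1)\}$.

### 3.1 Diagonal metrics from a distant center

**Lemma 2.** *For every $x\in\mathbb R^d$ and all weights $w_i>0$, there are explicit $u$ and $L$ such that $\varphi=\frac L2\|\cdot-u\|_p^2$ satisfies*

$$2\sum_iw_iv_i^2\le D_\varphi(x+v,x)\le8\chi\sum_iw_iv_i^2\qquad\text{whenever }\sum_iw_iv_i^2\le1 .$$

One call to (2), with linear term $z-\nabla\varphi(x)$, then minimizes $g+\langle z,\cdot\rangle+D_\varphi(\cdot,x)$. The comparison of $\ell_p$ divergences with weighted quadratics also underlies iterative refinement for $\ell_p$ regression [2]. There it reduces $\ell_p$ problems to weighted least squares. We use it in the opposite direction.

### 3.2 Proximal path following

We lift $x$ to $y=(x,s)\in\mathbb R^{2d}$ and minimize $\Lambda(y)=g(x)+\sum_is_i$ subject to $s_i\ge h_i(x_i)$. Section 5.4 constructs a self-concordant barrier $B(y)=\sum_iB_i(x_i,s_i)$ for a bounded part of this region, with parameter $\nu=O(d)$. Completing squares in its local norm gives, for $\Delta=(v,\sigma)$,

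$$\|\Delta\|_y^2:=\Delta^T\nabla^2B(y)\Delta=\sum_iw_iv_i^2+\sum_i\mu_i(\sigma_i-\rho_iv_i)^2,\qquad w_i,\mu_i>0 .\tag{3}$$

**Algorithm 1** Path following with the $\ell_p$ proximity operator

1. Compute $x^0=\operatorname{prox}_g(0,0,1)$ and build $B$, whose minimizer is $y^0=(x^0,s^0)$.
2. Set $y=y^0$ and $\tau=1/(1000d^2)$.
3. **While** $\tau<2\nu/\epsilon$:
   - (a) Repeat $\lceil90\chi\rceil$ times: compute (3), take $\varphi$ from Lemma 2, and add to $y$ the minimizer over $\Delta=(v,\sigma)$ of
   $$\tau\Lambda(y+\Delta)+\langle\nabla B(y),\Delta\rangle+D_\varphi(x+v,x)+2\sum_i\mu_i(\sigma_i-\rho_iv_i)^2 .$$
   - (b) Divide $\tau$ by $1-1/(100\sqrt\nu)$.
4. **Return** $x$.

The subproblem in step (a) separates in the variables $v$ and $\sigma_i-\rho_iv_i$, so it costs exactly one call to (2).

**Theorem 2.** *For $p\in(1,\infty)\setminus\{2\}$, Algorithm 1 solves every admissible instance with at most $C\chi\sqrt d\log(2d/\epsilon)$ calls, where $C$ is an absolute constant.*

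Path following with a nonsmooth term is due to Tran-Dinh, Kyrillidis and Cevher [17], who solve proximal Newton subproblems in the changing metric of the barrier. The new point in Theorem 2 is that one fixed norm suffices. For $p$ close to 2 the centers are very distant, which is why exact arithmetic matters.

## 4 Optimality of the interior-point rate

### 4.1 Nearly symmetric kernels

We prove the lower bound for a much stronger oracle than (2). The following condition bounds the symmetry coefficient of [4] from below.

**Definition 2.** *Let $\kappa\ge1$. A kernel $\varphi$ is $\kappa$-symmetric if $D_\varphi(x,x')\le\kappa D_\varphi(x',x)$ for all $x,x'$.*

**Lemma 3.**

1. *Positive definite quadratics are 1-symmetric. For $1<p<\infty$, the kernels $\|\cdot\|_p^p$ and $\|\cdot\|_p^2$ are $\kappa_p$-symmetric, with $\kappa_p$ depending only on $p$.*
2. *The class of $\kappa$-symmetric kernels is closed under sums, positive multiples, addition of convex quadratic or affine functions, injective affine substitutions, conjugation and partial minimization.*
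3. *Let $\varphi$ be $\kappa$-symmetric, $D(v)=D_\varphi(x+v,x)$ and $K=\kappa2^{1+\kappa}$. For $\lambda\ge1$,*
$$D(v)\le\langle\nabla D(v),v\rangle\le(1+\kappa)D(v),\qquad D(\lambda v)\ge\lambda^{1+1/\kappa}D(v),\qquad D(\pm\lambda v)\le K\lambda^{1+\kappa}D(v).\tag{4}$$

**Theorem 3.** *For every $\kappa\ge1$ there are $c_\kappa>0$ and $d_\kappa$ such that the following holds for $d\ge d_\kappa$ and $\epsilon\le1/d$. Consider a deterministic method that may choose any $\kappa$-symmetric kernel in each call. If it solves all basis pursuit instances, or only estimates their optimal values to within $\epsilon$, then on one of them it makes more than*

$$c_\kappa\min\{d,\ \sqrt d\log(1/\epsilon)\}$$

*calls.*

Theorems 1–3 and Lemma 3 give the following.

**Corollary 1.** *Fix $p\in(1,\infty)\setminus\{2\}$. For large $d$ and $e^{-\sqrt d}\le\epsilon\le1/d$,*

$$N_p(d,\epsilon)=\Theta\big(\sqrt d\log(1/\epsilon)\big),$$

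*with constants depending only on $p$. In particular, $N_p(d,d^{-6})=\Theta(\sqrt d\log d)$, while $N_2(d,d^{-6})=\Omega(d)$.*

Basis pursuit is a linear program with $2d$ inequalities $-s_i\le x_i\le s_i$. After eliminating $s$, a Newton step for any barrier of these inequalities minimizes a positive definite quadratic over the affine constraints. It is therefore a call with $\kappa=1$. In the range of Corollary 1, Theorem 3 thus matches the iteration bound that goes back to Renegar [14], including its logarithm.

The earlier lower bounds that we know of restrict the iterates. They concern a given family of primal-dual directions [16], methods that follow a central path [3, 5], or steps that are short in the local norm of a barrier [13]. Theorem 3 restricts neither the iterates, nor the metrics, nor the computation between calls.

Faster rates are known for related tasks. About $d^{1/3}$ weighted least-squares problems suffice for $\ell_1$ regression at constant relative error [7]. Smoothed $\ell_p$ subproblems give smaller exponents for $\ell_s$ regression with $2\le p<s<\infty$ [1]. By Theorem 3, neither gain extends to deterministic methods for basis pursuit at accuracy $1/d$.

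**Remark 1.** *Some condition on the kernel is necessary, because one call to (2) in the $\ell_1$-norm solves basis pursuit. Our lower bounds do not cover randomized methods, or methods that inspect the constraint matrix in other ways, such as [8]. We have not tried to optimize $c_\kappa$.*

### 4.2 A resisting oracle

A point $\xi$ minimizes $\varphi$ over $E$ exactly when $\xi\in E$ and $\eta=-\nabla\varphi(\xi)\in E^\perp$. The key lemma says that every call has a possible answer in which $\xi$ and $\eta$ each have two large entries of opposite signs.

**Lemma 4.** *For every $\kappa\ge1$ there are an integer $n$ and a number $\Gamma\ge1$ with the following property. Let $\varphi$ be a $\kappa$-symmetric kernel on $\mathbb R^m$ with $\nabla\varphi(0)\ne0$, and let $A$ be any set of $n$ coordinates. Then there are $\xi\in\mathbb R^m$ and distinct $i,i',j,j'\in A$ such that, with $\eta=-\nabla\varphi(\xi)$,*

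$$\langle\xi,\eta\rangle=0,\qquad\min\{\xi_j,-\xi_{j'}\}\ge\frac{\|\xi\|_2}\Gamma>0,\qquad\min\{\eta_i,-\eta_{i'}\}\ge\frac{\|\eta\|_2}\Gamma>0 .$$

Because of the opposite signs, a nonnegative vector can be made orthogonal to $\eta$ by raising coordinates $i,i'$, and orthogonal to $\xi$ by raising $j,j'$. The adversary spends a new block $A$ on each call. The next lemma selects blocks on which the earlier answers are small.

**Lemma 5.** *Let $b\ge2k$ and $\beta\in(0,1)$. In each round $s=1,\dots,k$, a player picks a new index $\pi_s\in\{1,\dots,b\}$. An adversary then reveals $a^s\in\mathbb R^b_+$ with $\|a^s\|_2\le1$. The player can ensure that, for every $t$,*

$$\sum_{s=t+1}^k\beta^{s-t}a^t_{\pi_s}\le\frac5{(1-\beta)\sqrt b}.$$

With this choice of blocks, the witnesses $\hat x$ and $\hat y$ grow only by a factor $1+O(1/\sqrt m)$ per call.

**Proposition 1.** *For every $\kappa\ge1$ there is $C\ge1$ such that the following holds for $m\ge C$ and $k\le m/C$. Every deterministic method that probes a subspace of $\mathbb R^m$ with at most $k$ $\kappa$-symmetric kernels has a $(\sqrt mM,M)$-confusing pair, where $M=C\exp(Ck/\sqrt m)$.*

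## 5 Appendix

### 5.1 Proof of Lemma 1

Both $T(E_0)$ and $T(E_1)$ contain $T(0)$, whose $\ell_1$-norm is 1. So both define basis pursuit instances.

The entries of $c-\hat y/M_2$ lie in $[0,1]$. For $x\in E_0$ we therefore have $c^Tx=(c-\hat y/M_2)^Tx\le\|x\|_1$, and hence $\|T(x)\|_1\ge1$. The first optimal value is 1.

For $x=\hat x/c^T\hat x\in E_1$,

$$\|T(x)\|_1=\frac{\|\hat x\|_1}{\|\hat x\|_1+1/M_2}\le1-\frac1{2M_1M_2}.$$

The method gives the same output on both instances, which proves the claim about $F^\star$. An output point outside $T(E_0)$ has infinite error on the first instance. A point inside it has error at least $1/(2M_1M_2)$ on the second. □

### 5.2 Proof of Theorem 1

Take $M_1=2m^3$, $M_2=2m^2$ and $k\le m/5$. Each induced call is an orthogonal projection onto $E$ for one fixed inner product $(x,x')=x^THx'$, with norm $|\cdot|$. Orthogonality in this proof refers to this inner product.

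*Splitting the coordinates.* Let $I$ maximize $\det H_{II}$ among sets of size $\lfloor m/2\rfloor$. Let $J$ be its complement, and let $S=((H^{-1})_{JJ})^{-1}$ be the Schur complement. For $i\in I$ and $j\in J$, let $G$ be the principal submatrix of $H$ on $I\cup\{j\}$. Cramer's rule and maximality give

$$(H_{II}^{-1})_{ii}\le(G^{-1})_{ii}\le(G^{-1})_{jj}=1/S_{jj}.$$

Thus $\operatorname{tr}(H_{II}^{-1})\operatorname{tr}(S)\le m^2$. For $v$ supported on $I$ and $w$ supported on $J$, it follows that

$$|v|\,|H^{-1}w|\ge\|v\|_2\|w\|_2/m .\tag{5}$$

Remove coordinate 1 from the set containing it. Since $m\ge16$, both sets still have more than $2k$ elements.

*The invariant.* The adversary maintains orthogonal subspaces $X,Y$ such that its answers are correct for every $E$ that contains $X$ and is orthogonal to $Y$. It also maintains $\hat x\in e_1+\mathbb R^I$ and $\hat y\in e_1+\mathbb R^J$ with $\hat x\perp Y$ and $\tilde y:=H^{-1}\hat y\perp X$. Note that $(\hat x,\tilde y)=1$. Initially $X=Y=\{0\}$, $\hat x=e_1+m^2\mathbb 1_I$ and $\hat y=e_1+m^2\mathbb 1_J$.

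*One call.* Let $V$ be the orthogonal complement of $X+Y$. Write the query point as $u=u_X+u_Y+r\bar u$, with $u_X\in X$, $u_Y\in Y$ and a unit vector $\bar u\in V$. If $r=0$, answer $u_X$.

Otherwise, choose $v\in\mathbb R^I$ orthogonal to $X,Y,u,\hat x$. Choose $w\in\mathbb R^J$ such that $H^{-1}w$ is orthogonal to $X,Y,u,\tilde y$. Each choice is subject to at most $2k$ equations, so we can take $\|v\|_2=\|w\|_2=\sqrt{2m}$. Since the supports are disjoint, $v\perp\tilde y$, $H^{-1}w\perp\hat x$ and $v\perp H^{-1}w$. Add $v$ to $\hat x$ and $w$ to $\hat y$.

Write the $V$-components of the new $\hat x$ and $\tilde y$ as $a_0\bar u+a$ and $b_0\bar u+b$, with $a,b\perp\bar u$. Then $a_0b_0+(a,b)=1$. The Cauchy–Schwarz inequality and (5) give

$$|a||b|\ge|a-v|\,|b-H^{-1}w|+|v|\,|H^{-1}w|\ge|(a,b)|+2 .$$

Hence, for all real $s,t$,

$$(sa_0+tb_0)^2+|sa+tb|^2-(sa_0-tb_0)^2=s^2|a|^2+t^2|b|^2+2st\big(2-(a,b)\big)\ge0 .$$

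So the linear functional that sends the two $V$-components to $a_0$ and $-b_0$ is well defined on their span and has norm at most 1. Since $\dim V\ge3$, there is a unit vector $f\in V$ with $(f,\hat x)=a_0$ and $(f,\tilde y)=-b_0$. Add $\bar u+f$ to $X$, add $\bar u-f$ to $Y$, and answer $u_X+r(\bar u+f)/2$. This preserves the invariant.

*Conclusion.* Each entry of $\hat x$ and $\hat y$ changes by at most $k\sqrt{2m}\le m^2$ in total. Thus $E_0=X$ and $E_1=X+\mathbb R\hat x$ form an $(M_1,M_2)$-confusing pair. Since $1/(8m^5)>d^{-6}$, Lemma 1 finishes the proof. □

### 5.3 Proof of Lemma 2

At a point $b$ with positive entries, the Hessian form of $\frac12\|\cdot\|_p^2$ is

$$\|b\|_p^{2-p}\Big[(p-1)\sum_ib_i^{p-2}v_i^2+(2-p)\|b\|_p^{-p}\Big(\sum_ib_i^{p-1}v_i\Big)^2\Big].$$

By the Cauchy–Schwarz inequality, it lies between $\min\{1,p-1\}$ and $\max\{1,p-1\}$ times $\sum_i(b_i/\|b\|_p)^{p-2}v_i^2$.

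Define $\vartheta\in(0,1)$ by $\big(\frac{1+\vartheta}{1-\vartheta}\big)^{|p-2|}=2$, and set

$$a_i=w_i^{1/(p-2)},\qquad R=\max_i\frac1{\vartheta a_i\sqrt{w_i}},\qquad u=x-Ra,\qquad L=\frac{8\|a\|_p^{p-2}}{\min\{1,p-1\}}.$$

If $\sum_iw_i(v'_i)^2\le1$, then $b=x+v'-u$ satisfies $|b_i/(Ra_i)-1|\le\vartheta$. So $(b_i/\|b\|_p)^{p-2}$ is within a factor 2 of $w_i\|a\|_p^{2-p}$. On this ellipsoid, $\nabla^2\varphi$ therefore lies between $4\operatorname{diag}(w)$ and $16\chi\operatorname{diag}(w)$. Taylor's formula gives the claim. □

### 5.4 Proof of Theorem 2

Let $\omega(r)=r-\log(1+r)$ and $\omega_*(r)=-r-\log(1-r)$. These functions are conjugate. They satisfy $\omega(r)\ge r^2/(2+2r)$ for $r\ge0$, and $\omega_*(r)\le r^2$ for $0\le r\le1/2$.

We use the following facts about a $\nu$-self-concordant barrier $B$ on a bounded open convex set $\mathcal Q$ [11, Chapter 4]. Let $y\in\mathcal Q$ and $r=\|\Delta\|_y$.

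- We have $|\langle\nabla B(y),\Delta\rangle|\le\sqrt\nu\,r$.
- If $y+\Delta\in\mathcal Q$, then $D_B(y+\Delta,y)\ge\omega(r)$ and $\langle\nabla B(y),\Delta\rangle\le\nu$.
- If $r<1$, then $y+\Delta\in\mathcal Q$, $D_B(y+\Delta,y)\le\omega_*(r)$ and $\|\Delta\|_{y+\Delta}\le r/(1-r)$.

Every bounded open convex subset of the plane has such a barrier, with an absolute parameter $\nu_0\ge1$ [12, Section 2.5].

*The barrier.* Optimality of $x^0$ and $x^\star$ gives

$$\tfrac12\|x^0\|_p^2-\tfrac12d^2\le g(x^\star)-g(x^0)\le\|x^0-x^\star\|_1\le d\|x^0\|_p+d .$$

Hence $\|x^0\|_p\le3d$ and $F(x^0)-F^\star\le5d^2$. Put $R=5d$, $s_i^0=h_i(x_i^0)+R$ and

$$\mathcal Q_i=\{(x_i,s_i):\ |x_i-x_i^0|<R,\ \ h_i(x_i)<s_i<s_i^0+R\}.$$

This set lies between the open discs of radii $R/2$ and $3R$ around $(x_i^0,s_i^0)$. Take a $\nu_0$-barrier for it. By the facts above, its gradient at that point has length at most $2\nu_0/R$, and each of its local norms is at least $\|\cdot\|_2/(3R)$. Subtracting its linearization at that point therefore gives a barrier $B_i$ with parameter $49\nu_0^2$.

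Thus $B=\sum_iB_i$ is a barrier on $\mathcal Q=\prod_i\mathcal Q_i$, with $\nu=49\nu_0^2d$ and minimizer $y^0$. Since $\|x^\star-x^0\|_\infty<R$, we have $\inf_{\mathcal Q}\Lambda=F^\star$.

Let $y_\tau$ minimize $G_\tau=\tau\Lambda+B$, and let $\delta_\tau(y)=G_\tau(y)-G_\tau(y_\tau)$. We show that $\delta_\tau(y)\le1/100$ throughout. Initially, $\delta_\tau(y^0)\le\tau(\Lambda(y^0)-F^\star)\le10d^2\tau=1/100$.

Since $-\nabla B(y_\tau)\in\tau\partial\Lambda(y_\tau)$, we have $\delta_\tau(y)\ge\omega(\|y-y_\tau\|_{y_\tau})$. So $\delta_\tau(y)\le1/100$ implies

$$\|y-y_\tau\|_{y_\tau}\le1/5,\qquad\|y-y_\tau\|_y^2\le4\delta_\tau(y).\tag{6}$$

*Step (a).* Let $\mathcal M(\Delta)$ be $B(y)$ plus the objective of the subproblem. For $\|\Delta\|_y\le1/2$, Lemma 2 gives

$$G_\tau(y+\Delta)+\|\Delta\|_y^2\le\mathcal M(\Delta)\le G_\tau(y+\Delta)+8\chi\|\Delta\|_y^2 .$$

On the sphere $\|\Delta\|_y=1/2$ we have $\mathcal M(\Delta)>\mathcal M(0)$. By convexity, the minimizer lies inside this sphere. Comparing it with $\Delta=(y_\tau-y)/(64\chi)$ and using (6) shows that $\delta_\tau$ is multiplied by at most $1-1/(128\chi)$. After $\lceil90\chi\rceil$ repetitions, $\delta_\tau(y)\le1/200$.

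*Step (b).* Let $\theta=1/(100\sqrt\nu)$ and $\tau'=\tau/(1-\theta)$. Put $W=(1-\theta)G_{\tau'}=G_\tau-\theta B$. For $y'\in\mathcal Q$ and $r=\|y'-y_\tau\|_{y_\tau}$,

$$W(y')-W(y_\tau)\ge(1-\theta)\omega(r)-r/100\ge-0.0002 .$$

By (6), $W(y)-W(y_\tau)\le1/200+1/500$. Hence $\delta_{\tau'}(y)\le0.0072/0.99<1/100$.

*Termination.* Optimality of $y_\tau$ gives $\tau(\Lambda(y_\tau)-F^\star)\le\nu$. By (6), $\tau(\Lambda(y)-\Lambda(y_\tau))\le1/100+\sqrt\nu/5\le\nu$. At the end, therefore, $F(x)-F^\star\le\Lambda(y)-F^\star\le2\nu/\tau\le\epsilon$. The loop runs $O(\sqrt d\log(2d/\epsilon))$ times. □

### 5.5 Proof of Lemma 3

(1) The claim for quadratics is immediate. For $|\cdot|^p$ on $\mathbb R$, the ratio $D(x,x')/D(x',x)$ is homogeneous of degree zero. On the unit circle it is continuous off the diagonal, and it tends to 1 at the diagonal. So it is bounded by some $\kappa_p\ge1$. Summing over the coordinates handles $\|\cdot\|_p^p$.

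For $\ell_p$-unit vectors $x,x'$, the divergence of $\frac1p\|\cdot\|_p^p$ equals $\zeta(x,x')=1-\langle\nabla\|\cdot\|_p(x'),x\rangle$. For $a,a'\ge0$, the divergence of $\frac12\|\cdot\|_p^2$ at $(ax,a'x')$ equals $\frac12(a-a')^2+aa'\zeta(x,x')$. So the same $\kappa_p$ works.

(2) Conjugation follows from $D_{\varphi^*}(\nabla\varphi(x),\nabla\varphi(x'))=D_\varphi(x',x)$. The partial minimum $\min_s\varphi(s,\cdot)$ is the conjugate of $\varphi^*(0,\cdot)$. The other operations are immediate.

(3) We have $\langle\nabla D(v),v\rangle=D_\varphi(x+v,x)+D_\varphi(x,x+v)$. This lies between $(1+1/\kappa)D(v)$ and $(1+\kappa)D(v)$. Integrating along a ray gives

$$\lambda^{1+1/\kappa}D(v)\le D(\lambda v)\le\lambda^{1+\kappa}D(v).$$

Finally, convexity along the line and the last bound at the base point $x+v$ give

$$D(-v)\le D_\varphi(x-v,x+v)\le2^{1+\kappa}D_\varphi(x,x+v)\le KD(v).\qquad\square$$

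### 5.6 Proof of Lemma 4

In this proof $\|\cdot\|=\|\cdot\|_2$, and all constants depend only on $\kappa$. The odd integer $n$ is fixed in Step 4. The constants in Steps 2 and 3 do not depend on it.

**Step 1: Choosing a scale.** For $t\ge0$, let $x_t$ minimize $\varphi+\frac t2\|\cdot\|^2$, and put $r_t=\|x_t\|$. The path $x_t$ is continuous, and $r_t>0$ because $\nabla\varphi(0)\ne0$. For $t>0$, set

$$\varphi_t(x)=\frac{\varphi(r_tx)}{tr_t^2},\qquad o=\frac{x_t}{r_t},\qquad D(v)=D_{\varphi_t}(o+v,o).$$

Then $\|o\|=1$ and $\nabla\varphi_t(o)=-o$. It suffices to prove the lemma for one $\varphi_t$, since returning to $\varphi$ multiplies $\xi$ and $\eta$ by positive numbers.

Define

$$\Psi=\big(D+\tfrac12\|\cdot\|^2\big)^*,\qquad\tilde\Psi=\big(D^*+\tfrac12\|\cdot\|^2\big)^*,\qquad P=\nabla\Psi,\qquad Q=\nabla\tilde\Psi .$$

The functions $D,D^*,\Psi,\tilde\Psi$ are $\kappa$-symmetric kernels whose values and gradients vanish at 0. So each of them satisfies (4). By Moreau's decomposition [9], $P$ and $Q$ are 1-Lipschitz, and

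$$P(w)+Q(w)=w,\qquad Q(w)=\nabla D(P(w)),\qquad\Psi+\tilde\Psi=\tfrac12\|\cdot\|^2,$$

$$\tfrac12\|P(w)\|^2\le\Psi(w)\le D^*(w),\qquad\tfrac12\|Q(w)\|^2\le\tilde\Psi(w)\le D(w).\tag{7}$$

For a coordinate $a$, the number

$$\Psi(e_a)=\max_{\|v\|\le1}\big\{v_a-\tfrac12\|v\|^2-D(v)\big\}\in[0,\tfrac12]$$

is continuous in $t$. We compute its two limits.

- As $t\to0$, $tD$ converges locally uniformly to $D_\varphi(x_0+r_0\,\cdot,x_0)/r_0^2$, which is positive away from 0. The maximizer has $D(v)\le1/2$, so it tends to 0. Hence $\Psi(e_a)\to0$.
- As $t\to\infty$, we have $x_t\to0$ and $tr_t\to\|\nabla\varphi(0)\|>0$. So $D(e_a)\le\|\nabla\varphi(x_t+r_te_a)-\nabla\varphi(x_t)\|/(tr_t)\to0$. Hence $\Psi(e_a)\to1/2$.

Fix $t$ at which the median of $\{\Psi(e_a):a\in A\}$ equals $1/4$. Call $a$ *soft* if $\Psi(e_a)\ge1/4$, and *stiff* if $\tilde\Psi(e_a)\ge1/4$. More than half of $A$ is soft, and more than half is stiff.

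We parametrize the possible answers by

$$\xi(w)=o+P(w),\qquad\eta(w)=o-Q(w)=-\nabla\varphi_t(\xi(w)).$$

With $\mathcal E(w)=\langle P(w),Q(w)\rangle=D(P(w))+D^*(Q(w))\ge0$, their inner product is

$$q(w):=\langle\xi(w),\eta(w)\rangle=1+\langle o,P(w)-Q(w)\rangle-\mathcal E(w).$$

Note that $q(0)=1$ and $\|P(w)-Q(w)\|\le\|w\|$.

**Step 2: There are a constant $R$ and a point $\bar w$ with $\|\bar w\|\le R-1$ and $q(\bar w)\le-1$.**

Let $w=v+v'$, and abbreviate $P=P(w)$ and $Q=Q(w)$. Since $P-v=v'-Q$, the Fenchel–Young inequality gives

$$\begin{aligned}0\le\langle P-v,v'-Q\rangle&=\langle P,v'\rangle+\langle v,Q\rangle-\langle v,v'\rangle-\mathcal E(w)\\&\le\tfrac12D^*(2v')+\tfrac12D(2v)+D(-v)+D^*(v')-\tfrac12\mathcal E(w).\end{aligned}$$

By (4), $\mathcal E(v+v')\le C_1(D(v)+D^*(v'))$ for a constant $C_1$. Apply this with $v=P(\lambda o)/\lambda$ and $v'=Q(\lambda o)/\lambda$, where $\lambda\ge1$. Using (4) again, we get $\mathcal E(o)\le C_1\lambda^{-1-1/\kappa}\mathcal E(\lambda o)$. Thus

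$$q(\lambda o)\le1+\lambda-\lambda^{1+1/\kappa}\mathcal E(o)/C_1 .$$

Let $\delta_0=1/(2K8^{1+\kappa})$. If $\mathcal E(o)\ge\delta_0$, take $\bar w=\lambda o$ for a large constant $\lambda$.

Otherwise $D(P(o))$ and $D^*(Q(o))$ are both less than $\delta_0$. Since $\langle o,P(o)\rangle+\langle o,Q(o)\rangle=1$, one of the following cases occurs.

- If $\langle o,P(o)\rangle\ge1/2$, take $\bar w=-8P(o)$. Then $D(\bar w)\le1/2$ by (4), so $\|Q(\bar w)\|\le1$ by (7). Hence $q(\bar w)\le1+\langle o,\bar w\rangle-2\langle o,Q(\bar w)\rangle\le-1$.
- If $\langle o,Q(o)\rangle\ge1/2$, take $\bar w=8Q(o)$. Then $D^*(\bar w)\le1/2$, so $\|P(\bar w)\|\le1$. Hence $q(\bar w)\le1-\langle o,\bar w\rangle+2\langle o,P(\bar w)\rangle\le-1$.

In both cases $\|\bar w\|\le8$.

**Step 3: Coordinates respond to pushes in both directions.** We show that there is a constant $c_1\in(0,1]$ such that, for soft $a$, $\|w\|\le R$, $0<s\le1$ and $\sigma=\pm1$,

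$$\sigma\big(P_a(w+\sigma se_a)-P_a(w)\big)\ge c_1s^\kappa .\tag{8}$$

The same argument gives (8) for $Q$ and stiff $a$.

Let $S=(8R+4)^\kappa$. By (4), $P_a(Se_a)\ge\Psi(Se_a)/S\ge S^{1/\kappa}/4=2R+1$. Put $\psi(r)=D_\Psi(w+re_a,w)$, so that $\psi'(r)=P_a(w+re_a)-P_a(w)$. Since $P$ is 1-Lipschitz and $P(0)=0$, we have $\psi'(S)\ge1$. Now (4), applied to $\Psi$ at the base point $w$, gives

$$S\le S\psi'(S)\le(1+\kappa)\psi(S)\le(1+\kappa)K(S/s)^{1+\kappa}\psi(\sigma s).$$

Since $\psi(\sigma s)\le\sigma s\,\psi'(\sigma s)$, this proves (8) with $c_1=1/((1+\kappa)KS^\kappa)$.

**Step 4: Four pushes.** Define constants

$$s_1=\frac1{8(1+R)},\qquad\theta_l=c_1s_l^\kappa,\qquad s_{l+1}=\theta_l/8 .$$

Then $\sum_ls_l\le2s_1$ and $\sum_{l'>l}s_{l'}\le\theta_l/4$. Starting from the segment $\gamma_0=[0,\bar w]$, define its translates

$$\gamma_l=\gamma_{l-1}+\sigma_ls_le_{a_l}\quad(l=1,\dots,4),\qquad(\sigma_1,\dots,\sigma_4)=(+1,-1,-1,+1).$$

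We choose distinct coordinates $a_l\in A$, with $a_1,a_2$ soft and $a_3,a_4$ stiff, such that

$$|\xi_{a_l}(w)|\le\theta_l/4\quad\text{and}\quad|\eta_{a_l}(w)|\le\theta_l/4\qquad\text{for all }w\in\gamma_{l-1}.\tag{9}$$

To see that this is possible, note that all the segments lie in the ball of radius $R$. On this ball, $\xi$ and $\eta$ are 1-Lipschitz and have norm at most $1+R$. Take a $\theta_l/8$-net of $\gamma_{l-1}$ with at most $8R/\theta_l+2$ points. At each of these points, at most $128(1+R)^2/\theta_l^2$ coordinates have $|\xi_a|>\theta_l/8$ or $|\eta_a|>\theta_l/8$. So the number of coordinates violating (9) is at most a constant $n_1$. Any odd $n>2n_1+8$ suffices.

The push in direction $a_l$ moves the relevant entry by at least $\theta_l$, by (8). Later pushes move it by at most $\theta_l/4$. Together with (9), this shows that everywhere on $\gamma_4$,

$$\xi_{a_1}\ge\theta_4/2,\qquad\xi_{a_2}\le-\theta_4/2,\qquad\eta_{a_3}\ge\theta_4/2,\qquad\eta_{a_4}\le-\theta_4/2 .$$

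On the ball, $q$ is $2(1+R)$-Lipschitz. So $q\ge1/2$ at one end of $\gamma_4$ and $q\le-1/2$ at the other. A zero of $q$ on $\gamma_4$ proves the lemma, with $(j,j',i,i')=(a_1,a_2,a_3,a_4)$ and $\Gamma=2(1+R)/\theta_4$. □

### 5.7 Proof of Lemma 5

In round $s$, at least $b/2$ indices are unused. For $t<s$, the entries of $a^t$ at these indices have mean $\mu_{t,s}\le\sqrt{2/b}$ and variance at most $2/b$. Put

$$Z_{t,s}=\sum_{r=t+1}^s\big(a^t_{\pi_r}-\mu_{t,r}\big),\qquad\Phi_s=\sum_{t\le s}\beta^{s-t}Z_{t,s}^2,\qquad\vartheta=\frac{\sqrt{2/b}}{1-\beta}.$$

The player picks $\pi_s$ to minimize $\Phi_s$, which does not involve $a^s$. Averaging over the unused indices gives $\Phi_s\le\beta\Phi_{s-1}+(1-\beta)\vartheta^2$. Hence $\Phi_s\le\vartheta^2$, and $|Z_{t,s}|\le\vartheta\beta^{-(s-t)/2}$.

Set $Z_{t,s}=Z_{t,k}$ for $s>k$. The last bound remains valid, and summation by parts gives

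$$\sum_{s=t+1}^k\beta^{s-t}a^t_{\pi_s}=\sum_{s=t+1}^k\beta^{s-t}\mu_{t,s}+(1-\beta)\sum_{s>t}\beta^{s-t}Z_{t,s}\le\vartheta+\vartheta\frac{1-\beta}{1-\sqrt\beta}\le3\vartheta .$$

Since $3\sqrt2<5$, the claim follows. □

### 5.8 Proof of Proposition 1

Take $n$ and $\Gamma$ from Lemma 4. Fix $b=\lfloor(m-1)/n\rfloor$ disjoint blocks of $n$ coordinates, none containing coordinate 1. Set

$$\beta=1-45\Gamma/\sqrt b,\qquad\alpha_t=2\beta^{t-k}.$$

For $C$ large enough, $b\ge2k$ and $\beta\ge1/2$. We may assume that the method makes exactly $k$ calls.

*The construction.* In round $t$ the adversary picks an unused block $A_t$. Let $I_t$ be the set of coordinates outside $A_1\cup\dots\cup A_t$. We regard $\mathbb R^{I_t}$ as a subspace of $\mathbb R^m$.

The round will produce orthogonal unit vectors $\xi^t,\eta^t\in\mathbb R^{I_{t-1}}$ and distinct $i,i',j,j'\in A_t$, depending on $t$, such that $\xi^t_j$, $-\xi^t_{j'}$, $\eta^t_i$ and $-\eta^t_{i'}$ are all at least $1/\Gamma$. Given these, define the linear map $U_t:\mathbb R^{I_t}\to\mathbb R^{I_{t-1}}$ by

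$$U_tx=x+\frac{\alpha_tx_1-\langle\eta^t,x\rangle}{\eta^t_i}\,e_i+\frac{\alpha_tx_1}{|\eta^t_{i'}|}\,e_{i'} .$$

Its range is orthogonal to $\eta^t$. Define linear maps $J_t:\mathbb R^t\times\mathbb R^{I_t}\to\mathbb R^m$ by $J_0=\mathrm{id}$ and

$$J_t(s_1,\dots,s_t,x)=J_{t-1}(s_1,\dots,s_{t-1},\ s_t\xi^t+U_tx).$$

These maps are injective. Indeed, coordinate $j$ of $s_t\xi^t+U_tx$ determines $s_t$, and the coordinates in $I_t$ then determine $x$.

After the last round, we take $E^k=\{0\}$ or $E^k=\mathbb Re_1$, and define backwards

$$E^{t-1}=\mathbb R\xi^t+U_tE^t .$$

The two resulting spaces $E^0$ are $E_0$ and $E_1$, respectively. For both choices and every $t$,

$$E^0=J_{t-1}(\mathbb R^{t-1}\times E^{t-1}),\qquad\xi^t\in E^{t-1},\qquad\eta^t\perp E^{t-1}.\tag{10}$$

*Answering call $t$.* Given the kernel $\varphi$, form

$$\bar\varphi(x)=\min_{s\in\mathbb R^{t-1}}\varphi(J_{t-1}(s,x)),\qquad x\in\mathbb R^{I_{t-1}},$$

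and let $s(x)$ be the unique minimizer. By Lemma 3, $\bar\varphi$ is a $\kappa$-symmetric kernel.

- If $\nabla\bar\varphi(0)\ne0$, apply Lemma 4 to $\bar\varphi$ and $A_t$. Answer $J_{t-1}(s(\xi),\xi)$, and normalize $\xi,\eta$ to obtain $\xi^t,\eta^t$.
- If $\nabla\bar\varphi(0)=0$, answer $J_{t-1}(s(0),0)$. Obtain $\xi^t,\eta^t$ by applying Lemma 4 to $\|\cdot-e_1\|_2^2$ instead.

By (10), the point $\xi$ in the first case, or $0$ in the second, minimizes $\bar\varphi$ over $E^{t-1}$, whatever happens later. So every answer is correct for both $E_0$ and $E_1$.

*Choosing the blocks.* Use the strategy of Lemma 5, with the blocks as indices and

$$a^t_A=\sqrt{\big(\|\xi^t_A\|_2^2+\|\eta^t_A\|_2^2\big)/2}\,.$$

It gives $\sum_{s>t}\alpha_sa^t_{A_s}\le\alpha_t/(9\Gamma)$ for every $t$. Suppose that $v=e_1+\sum_{s>t}v^s$, where $v^s$ is supported on $A_s$ and $\|v^s\|_1\le3\Gamma\alpha_s$. Since $\alpha_t\ge2$, we obtain

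$$\max\{|\langle\xi^t,v\rangle|,|\langle\eta^t,v\rangle|\}\le1+3\sqrt2\,\Gamma\sum_{s>t}\alpha_sa^t_{A_s}\le\alpha_t .\tag{11}$$

*The witnesses.* Put $\hat x^k=e_1$ and $\hat x^{t-1}=U_t\hat x^t$. By backward induction and (11), the two entries added at step $t$ lie in $[0,2\Gamma\alpha_t]$ and $[0,\Gamma\alpha_t]$. Thus $\hat x=\hat x^0$ is a nonnegative vector of $E_1$ with $\hat x_1=1$.

Put $\hat y^k=e_1$. Obtain $\hat y^{t-1}$ from $\hat y^t$ by adding a nonnegative multiple of $e_j$ or of $e_{j'}$ that makes it orthogonal to $\xi^t$. By backward induction and (11), this multiple is at most $\Gamma\alpha_t$. Since $i,i',j,j'$ are distinct and lie outside $I_t$,

$$\langle\hat y^{t-1},U_tx\rangle=\langle\hat y^t,x\rangle\qquad\text{for all }x\in\mathbb R^{I_t}.$$

For the choice $E^k=\{0\}$, induction therefore gives $\hat y^t\perp E^t$ for all $t$. Thus $\hat y=\hat y^0$ is a nonnegative vector of $E_0^\perp$ with $\hat y_1=1$.

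Finally,

$$\|\hat x\|_1\le1+\frac{6\Gamma\beta^{-k}}{1-\beta}\le2\sqrt m\,\beta^{-k},\qquad\|\hat y\|_\infty\le2\Gamma\beta^{-k},\qquad\beta^{-k}\le\exp\Big(\frac{90\Gamma k}{\sqrt b}\Big).$$

Since $b\ge m/(2n)$ for large $m$, the claim holds for a suitable $C$. □

### 5.9 Proof of Theorem 3

Take $C$ from Proposition 1 and set $c_\kappa=1/(16C)$. Suppose that the method makes at most

$$k=\big\lfloor c_\kappa\min\{d,\sqrt d\log(1/\epsilon)\}\big\rfloor$$

calls. With $m=d-1$, we have $k\le m/C$, and $M=C\exp(Ck/\sqrt m)$ satisfies $M^2\le C^2\epsilon^{-1/4}$.

Define $T$ with $M_2=M$. The induced kernels $\varphi\circ T$ are $\kappa$-symmetric by Lemma 3. So Proposition 1 gives a confusing pair with $M_1=\sqrt mM$. Since $\epsilon\le1/d$,

$$\frac1{2M_1M_2}\ge\frac{\epsilon^{1/4}}{2C^2\sqrt d}\ge\frac{d^{1/4}}{2C^2}\,\epsilon>2\epsilon$$

for all large $d$. By Lemma 1, the method can neither solve all basis pursuit instances nor estimate all their optimal values to within $\epsilon$. □
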